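# Predictive ABC with a Critic That Sees One Observation at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive approximate Bayesian computation trains a posterior sampler against a critic. To handle $M$ independent observations, it averages the critic over them, so the game constrains only the joint law of the generated parameter and one data point. We show that this forces the generator to use the whole dataset. For every prior and simulator with finite mutual information, every solution of the game has squared Hellinger risk at most four times the optimal Bayes Kullback–Leibler risk at sample size $\lfloor M/2\rfloor$. In regular parametric models, its asymptotic risk is at most that of an exact posterior draw. Calibration is not enforced: in every regular model we construct exact solutions with a prescribed limiting shape, including collapse to a point estimate. For critics that see $k$ observations at a time, the correct limiting covariance is forced if and only if $k\ge3$, and a Gaussian limit if and only if $k\to\infty$.

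## 1 Introduction

Approximate Bayesian computation (ABC) seeks the posterior of a model that can be simulated but whose likelihood cannot be evaluated. Classical methods compress the data into summary statistics and lose whatever those statistics omit. Yang et al. [2018] proposed predictive ABC (P-ABC) to avoid this loss. A generator maps the data to a parameter draw, and a critic tries to distinguish generated parameter–data pairs from simulated ones.

Formally, let $\theta\sim\pi$ and, given $\theta$, let $Y=(y_1,\dots,y_M)$ be independent draws from $P_\theta$. An unrestricted critic identifies the posterior, but its input grows with $M$. In their higher-dimensional experiments, Yang et al. therefore use the *pooled* critic

$$U(\theta,Y)=\frac1M\sum_{j=1}^M u(\theta,y_j).\tag{1}$$

Their learning bound controls the value of the game. It does not say how a solution of the pooled game relates to the posterior. Two lines of later work bear on this question.

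**Guarantees for learned posteriors.** Wang and Ročková [2022] bound the error of adversarial samplers whose critics read the entire dataset. Frazier et al. [2024] obtain concentration and Bernstein–von Mises theorems for neural posteriors, assuming that the network is close in Kullback–Leibler (KL) divergence to the posterior given a summary. Both require control of an approximation at the full sample size, which (1) does not supply.

**Learning from small pieces of data.** Geffner et al. [2023] and Jiang et al. [2025] learn single-observation scores and combine them through the product form of the likelihood. Wehenkel et al. [2026] separate the training of a pooled encoder from the target sample size. These methods build the rule for combining observations into the estimator. Their analyses do not cover an arbitrary generator that merely passes a test.

Can a critic that never sees two observations together prevent the generator from wasting information? We show that it can, and we determine how large the critic must be to enforce more. Our contributions are as follows.

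- We prove a finite-sample, dimension-free comparison between every solution of the pooled game and the optimal Bayes predictor (Theorem 1). It needs no smoothness, identifiability, entropy bound or generator class.
- In regular models we obtain the sharp constant: a solution is asymptotically at least as accurate as an exact posterior draw (Theorem 2).
- We prove a converse in every regular model (Theorem 3). It yields the thresholds $k=3$ and $k\to\infty$, and a complete list of the possible limits for each even $k$.

## 2 Saddle Point Formulations with Pooled Critics

All spaces are standard Borel. A *generator* is any Markov kernel $q(\cdot|Y)$, and $\tilde\theta$ denotes its output.

### 2.1 Saddle Point Objectives

Let $1\le k\le M$. A *pooled critic of order $k$* is the average $U(\theta,Y)$ of a bounded measurable function $u(\theta,y_{j_1},\dots,y_{j_k})$ over all tuples of distinct indices. Let $\nu$ be convex with $\nu(1)=0$, and differentiable and strictly convex near $1$. Writing $\nu^*$ for its conjugate, the joint matching objective of P-ABC becomes

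$$V_k(q)=\sup_U\ \mathbb E\,U(\theta,Y)-\mathbb E\,\nu^*\big(U(\tilde\theta,Y)\big).$$

Call $q$ a **$k$-equilibrium** if, for uniformly random distinct indices $J_1,\dots,J_k$,

$$(\tilde\theta,y_{J_1},\dots,y_{J_k})\ \overset{d}{=}\ (\theta,y_1,\dots,y_k).\tag{2}$$

The posterior is a $k$-equilibrium, and every $k$-equilibrium is also an equilibrium of each lower order. The next statement is an instance of the moment matching effect of Liu et al. [2017].

**Proposition 1.** The global minimizers of $V_k$ are exactly the $k$-equilibria.

*Proof.* **Step 1:** Put $s_0=\nu'(1)$. Then $\nu^*(s)\ge s$, with equality at $s_0$. The constant critic $s_0$ gives $V_k\ge0$, and (2) gives $V_k\le0$.

**Step 2:** If $V_k(q)=0$, differentiate along $s_0+\epsilon U$ at $\epsilon=0$. Since $(\nu^*)'(s_0)=1$, we get $\mathbb E U(\theta,Y)=\mathbb E U(\tilde\theta,Y)$ for all $U$, which is (2). $\square$

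Shuffling $Y$ before giving it to the generator preserves the joint law of $\theta$, $\tilde\theta$ and all symmetric functions of $Y$. In the proofs we may therefore assume that (2) holds for every fixed tuple of distinct indices.

### 2.2 Measures of Accuracy

**General models.** Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and let $I_m$ be the mutual information between $\theta$ and $m$ observations. If $R_X$ is the posterior predictive law given a sample $X$ of size $m$, put

$$e_m=\mathbb E\,\mathrm{KL}(P_\theta\|R_X)=I_{m+1}-I_m .$$

This is the smallest Bayes KL risk of any estimator of $P_\theta$ from $m$ observations, including estimators that know the likelihood.

**Regular models.** Assumption (R) consists of the following conditions.

- The set $\Theta\subset\mathbb R^d$ is open, $\pi$ has a Lebesgue density, and $\theta\mapsto P_\theta$ is injective.
- At $\pi$-almost every $\theta$, the model is differentiable in quadratic mean, with score $\dot\ell_\theta$ and nonsingular Fisher information $F_\theta$.
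- There is a symmetric estimator $\hat\theta$, typically maximum likelihood, such that for $\pi$-almost every $\theta$,

$$\sqrt M(\hat\theta-\theta)=F_\theta^{-1}S_M+o_{P_\theta}(1),\qquad S_M=M^{-1/2}\sum_j\dot\ell_\theta(y_j).$$

We fix jointly measurable versions and set $F_\theta=\mathrm{Id}$ where it is undefined. The *standardized draw* is

$$\zeta_M=\sqrt M\,F_{\tilde\theta}^{1/2}(\tilde\theta-\hat\theta).$$

For the exact posterior, $\zeta_M\Rightarrow\mathcal N(0,\mathrm{Id})$.

Let $\mathcal G_j$ be the set of weak limits of laws on $\mathbb R^d$ whose moments through order $j$ converge to those of $\mathcal N(0,\mathrm{Id})$. Lemma 1 shows that $\mathcal G_{2r}=\mathcal G_{2r+1}$, and that $\mathcal G_2$ consists of the centered laws with covariance at most $\mathrm{Id}$.

### 2.3 Discussions

**Relationship with calibration checks.** Simulation-based calibration of the parameter [Talts et al., 2018] accepts the posterior given any summary, however uninformative. Modrák et al. [2023] showed that data-dependent test quantities, notably the log-likelihood, can expose ignored data. Theorems 1 and 2 quantify how much accuracy follows from passing tests that involve one observation.

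**Relationship with bounded independence.** After shuffling, (2) makes the data $k$-wise independent given $\tilde\theta$. Its link to moment problems is well known [Benjamini et al., 2012] and underlies Theorem 2(b). For $k=1$, however, this gives no independence at all. We also use the fact that the generator cannot alter the law of $Y$, which controls one additional moment.

## 3 Theory

### 3.1 Accuracy in Arbitrary Models

**Risk bound.** The following theorem is proved in Appendix A.

**Theorem 1.** Suppose $I_1<\infty$, and let $m=\lfloor M/2\rfloor\ge1$. Every $1$-equilibrium satisfies

$$\mathbb E\,H^2(P_{\tilde\theta},P_\theta)\le 4e_m .$$

More generally, the function $u^*$ in (4) depends only on the prior, the simulator and $m$, and every generator satisfies

$$\mathbb E\,H^2(P_{\tilde\theta},P_\theta)\le 4e_m+\mathbb E\,u^*(\theta,y_1)-\mathbb E\,u^*(\tilde\theta,y_{J_1}),\tag{3}$$

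provided the integrals defining the last term converge absolutely.

The benchmark is the optimal risk for the prior at hand. Any gain that this risk obtains from sparsity, smoothness or singular structure passes to every equilibrium. If $\mathrm{KL}\le\kappa H^2$ on the model, convexity of KL shows that the risk is at most $4\kappa$ times that of an exact posterior draw from half the data. Inequality (3) covers imperfect training: the extra risk is at most the advantage of one single-observation critic, with no factor of $M$.

The proof uses the exponential inequality behind the risk bounds of Barron and Cover [1991] and Zhang [2006]. Its reference measure is built from part of the data, as in Ambroladze et al. [2006]. The additional step is to simulate a fresh sample from $\tilde\theta$, which makes two mutual information terms cancel.

### 3.2 Sharp Limits in Regular Models

**What the critic forces.** See Appendix B for the proof.

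**Theorem 2.** Assume (R), fix $k\ge1$, and take any sequence of $k$-equilibria. Then $\zeta_M$ is tight. Let $\rho$ be its limit law along a subsequence.

(a) The law $\rho$ is centered and $\int|z|^2\rho(dz)\le d$. Along the same subsequence,
$$\sqrt M\,F_\theta^{1/2}(\tilde\theta-\theta)\Rightarrow\rho*\mathcal N(0,\mathrm{Id}).$$

(b) The law $\rho$ belongs to $\mathcal G_k$.

(c) If $k\ge3$, then $\rho$ has covariance $\mathrm{Id}$.

By (a), the limiting error has second moment at most $2d$, the value for an exact posterior draw. A posterior based on an inefficient, asymptotically normal summary has a larger value [Li and Fearnhead, 2018], so the critic (1) rejects it.

**What the critic leaves free.** See Appendix C for the proof.

**Theorem 3.** Assume (R) and fix $k\ge1$. For every $\rho\in\mathcal G_{k+1}$, there are exact $k$-equilibria for which the conditional law of $\zeta_M$ given $Y$ converges weakly to $\rho$ in probability.

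**Corollary 1.** The following hold in every model satisfying (R).

1. For $k=1$ and $k=2$, the possible limit laws of $|\zeta_M|^2$ are exactly the laws on $[0,\infty)$ with mean at most $d$. In particular, $\zeta_M\to0$ is possible.
2. For even $k$, the possible limit laws of $\zeta_M$ are exactly $\mathcal G_k$. For $k=d=1$, they are exactly $\mathcal G_2$.
3. All limit laws have covariance $\mathrm{Id}$ if and only if $k\ge3$.
4. All sequences of $k_M$-equilibria satisfy $\zeta_M\Rightarrow\mathcal N(0,\mathrm{Id})$ if and only if $k_M\to\infty$.

*Proof.* Every spherically symmetric law with second moment at most $d$ lies in $\mathcal G_2=\mathcal G_3$. Theorems 2 and 3 and the identity $\mathcal G_{2r}=\mathcal G_{2r+1}$ then give 1–3. By uniform integrability, a law in every $\mathcal G_k$ has all the Gaussian moments and is therefore Gaussian. Each fixed $\mathcal G_{k+1}$ also contains a finitely supported product Gauss–Hermite quadrature law. This gives 4. $\square$

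For example, an exact posterior draw satisfies $|\zeta_M|^2\le\chi^2_{d,0.95}$ with limiting probability $0.95$. Over solutions of the game with critic (1), the infimum of this probability is the Markov bound $1-d/\chi^2_{d,0.95}$. It is about $0.74$ for $d=1$ and $0.13$ for $d=256$.

### 3.3 Selecting the Posterior

A relative entropy penalty removes the ambiguity without enlarging the critic. This follows from the variational description of Bayes' rule [Zellner, 1988].

**Proposition 2.** If $I_1<\infty$, every $1$-equilibrium satisfies

$$\mathbb E\,\mathrm{KL}\big(q(\cdot|Y)\,\|\,p(\cdot|Y)\big)=\mathbb E\,\mathrm{KL}\big(q(\cdot|Y)\,\|\,\pi\big)-I_M .$$

Hence the posterior is the unique equilibrium minimizing $\mathbb E\,\mathrm{KL}(q\|\pi)$.

*Proof.* In the notation of Appendix A, the log density of the posterior with respect to $\pi$ at $t$ is $\sum_j\log p_t(y_j)-\log\bar p(Y)$. At $t=\theta$ each term is integrable and the total has mean $I_M$. By (2), the same holds at $t=\tilde\theta$. Subtract this expression from $\log(dq/d\pi)$ and take expectations. $\square$

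## 4 Examples

### 4.1 Uniform Noise

Yang et al. take $P_\theta$ uniform on the unit cube centered at $\theta\in\mathbb R^d$. In one coordinate, let $W(X)$ be the positive part of one minus the range of $X$. Then $y\mapsto W(X,y)/W(X)$ is a probability density. For a sample of size $m$ we have $\mathbb E\log W=-\sum_{i=2}^m 1/i$, so this density has KL risk $1/(m+1)$. Thus $e_m\le d/(m+1)$, and Theorem 1 gives

$$\mathbb E\big[1-e^{-\|\tilde\theta-\theta\|_1}\big]\le \mathbb E\,H^2(P_{\tilde\theta},P_\theta)\le 8d/M .$$

Every equilibrium attains the nonregular rate $1/M$ of their optimal estimator. The sample mean attains only $M^{-1/2}$.

### 4.2 Nonparametric Models

Suppose every $P_\theta$ is within KL divergence $\epsilon^2$ of one of $N(\epsilon)$ fixed laws. Then $e_m\le I_m/m\le\epsilon^2+m^{-1}\log N(\epsilon)$ [Yang and Barron, 1999]. Every equilibrium therefore attains the usual entropy rate, under every prior.

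### 4.3 A Generator without Noise

The Gaussian limit in Corollary 1(4) averages over the data, and this qualification is necessary. Let $\theta\sim\mathcal N(0,1)$, $P_\theta=\mathcal N(\theta,1)$, and $M$ be even. With $\Phi$ the normal distribution function, set

$$\xi=\sum_{l=1}^{M/2}\Phi\Big(\frac{y_{2l-1}-y_{2l}}{\sqrt2}\Big)\bmod 1,\qquad \tilde\theta=\frac{M\bar y}{M+1}+\frac{\Phi^{-1}(\xi)}{\sqrt{M+1}}.$$

Any set of fewer than $M/2$ observations misses one of the pairs. Hence $\xi$ is uniform and independent of those observations together with $\bar y$. This deterministic generator is a $k$-equilibrium for every $k<M/2$.

## 5 Conclusion

A critic that sees one observation at a time makes every solution of P-ABC nearly as accurate as Bayesian prediction with the likelihood in hand. Correct limiting covariance takes three observations, and no fixed number forces the correct shape. These results concern population objectives and do not establish convergence of neural network training. For odd $k$, except when $k=d=1$, we have not identified the exact set of limit laws of $\zeta_M$, which lies between $\mathcal G_{k+1}$ and $\mathcal G_k$.

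# Appendix

## A Proof of Theorem 1

Since $I_1<\infty$, after discarding a prior null set each $P_\theta$ has a density $p_\theta$ with respect to the marginal law of $y_1$. For a sample $x$, write $p_\theta(x)=\prod_i p_\theta(x_i)$ and $\bar p(x)=\int p_\theta(x)\pi(d\theta)$. Let $Q$ be the law of $m$ observations, and let $r_x$ be the density of $R_x$.

**Step 1: the critic.** With $X\sim P_t^m$, define

$$a(t)=\mathrm{KL}(P_t^m\|Q),\qquad b(t)=\mathbb E_X\mathrm{KL}(P_t\|R_X),\qquad c(t,y)=\mathbb E_X\log r_X(y),$$

$$u^*(t,y)=3c(t,y)-\tfrac2m a(t)-b(t).\tag{4}$$

Under the true joint law, these integrals converge absolutely, and the means of $a,b,c$ are $I_m$, $e_m$, $I_1-e_m$. Therefore

$$\mathbb E\,u^*(\theta,y_1)=3I_1-\tfrac2mI_m-4e_m.\tag{5}$$

At an equilibrium the integrability and the means are unchanged, so it suffices to prove (3). Shuffle the data. Given $(\theta,Y,\tilde\theta)$, draw $X\sim P_{\tilde\theta}^m$. The integrability hypothesis says that $a(\tilde\theta)$, $b(\tilde\theta)$ and $\log r_X(y_1)$ are integrable.

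**Step 2: an exponential inequality.** Let $Y^1=(y_1,\dots,y_m)$, and define the probability density

$$\check p(Y^1)=\int\prod_{j\le m}r_x(y_j)\,Q(dx).$$

It is almost surely positive, because $\prod_{j\le m}r_X(y_j)>0$ and $P_{\tilde\theta}^m\ll Q$ almost surely. Put

$$\Lambda(x)=\frac{\prod_{j\le m}r_x(y_j)}{\check p(Y^1)}\ \prod_{j=m+1}^{2m}\left(\sqrt{\frac{r_x(y_j)}{p_\theta(y_j)}}\ e^{H^2(P_\theta,R_x)}\right).$$

For fixed $x$, given $(\theta,Y^1)$, the factors in the second product are independent with mean $(1-H^2)e^{H^2}\le1$. The first ratio has $Q$-integral one. Consequently

$$\mathbb E\left[\Lambda(X)\frac{\bar p(X)}{p_{\tilde\theta}(X)}\right]\le\mathbb E\int\Lambda(x)\,Q(dx)\le1 .$$

Jensen's inequality gives $\mathbb E\log\Lambda(X)\le\mathbb E\,a(\tilde\theta)$.

**Step 3: cancellation.** Expand

$$\log\Lambda(X)=\log\frac{p_\theta(Y^1)}{\check p(Y^1)}+\sum_{j\le m}\log\frac{r_X}{p_\theta}(y_j)+\frac12\sum_{j=m+1}^{2m}\log\frac{r_X}{p_\theta}(y_j)+mH^2(P_\theta,R_X).$$

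The first term has mean $I_m+\mathrm{KL}(\bar p\|\check p)\ge I_m$. Each logarithm in the two sums has mean $\mathbb E\,c(\tilde\theta,y_1)-I_1$. Hence

$$\mathbb E\,H^2(P_\theta,R_X)\le\frac{\mathbb E\,a(\tilde\theta)-I_m}{m}+\frac32\big(I_1-\mathbb E\,c(\tilde\theta,y_1)\big).$$

Also $2\,\mathbb E\,H^2(P_{\tilde\theta},R_X)\le\mathbb E\,b(\tilde\theta)$, because $2H^2\le\mathrm{KL}$. By the triangle inequality,

$$\mathbb E\,H^2(P_{\tilde\theta},P_\theta)\le2\,\mathbb E\,H^2(P_\theta,R_X)+2\,\mathbb E\,H^2(P_{\tilde\theta},R_X)\le3I_1-\tfrac2mI_m-\mathbb E\,u^*(\tilde\theta,y_1).$$

Substituting (5) proves (3). $\square$

## B Proof of Theorem 2

We use two facts from van der Vaart [1998].

- *Local asymptotic normality* (Theorem 7.2). Under differentiability in quadratic mean, the log-likelihood ratio of $\theta+t/\sqrt M$ to $\theta$ is $t\cdot S_M-\frac12t^\top F_\theta t+o_{P_\theta}(1)$.
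- *Le Cam's third lemma* (Lemma 6.4 and Theorem 6.6). If a statistic and a likelihood ratio converge jointly to $(T,V)$ with $\mathbb EV=1$, then under the alternative the statistic converges to the law $\mathbb E[\mathbf 1\{T\in\cdot\}V]$.

Let $\mathcal A_n$ be refining finite partitions that generate the σ-field of the sample space, and let $A$ range over their cells. Let $\hat P$ be the empirical law of $Y$, and set

$$Z_M=\sqrt M(\hat P-P_{\tilde\theta}),\qquad \mathbb G_M=\sqrt M(\hat P-P_\theta),\qquad h_M=\sqrt M(\tilde\theta-\theta).$$

**Step 1: one additional moment.** Expand $(\hat P(A)-P_{\tilde\theta}(A))^j$ for $j\le k+1$. The term $\hat P(A)^j$ depends only on $Y$. Every other term is an average of functions of $\tilde\theta$ and at most $k$ observations. Thus

$$\mathbb E\,Z_M(A)^j=\mathbb E\,\mathbb G_M(A)^j,\qquad j\le k+1.\tag{6}$$

In particular $Z_M(A)$ is bounded in $L^2$, and $P_{\tilde\theta}(A)-P_\theta(A)\to0$ in probability.

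**Step 2: tightness.** Let $w$ be measurable. By Lusin's theorem, there is a compact set of prior probability at least $1-\epsilon$ on which $w$ and all the maps $\theta\mapsto P_\theta(A)$ are continuous. On that set, injectivity makes $w$ a uniformly continuous function of $(P_\theta(A))_A$. Both $\theta$ and $\tilde\theta$ have law $\pi$, so

$$w(\tilde\theta)-w(\theta)\to0\quad\text{in probability}.\tag{7}$$

This applies to $w(\theta)=\theta$ and to $w(\theta)=F_\theta$.

At almost every $\theta$, the function $P_\theta(A)$ has gradient $\dot P_\theta(A)=\int_A\dot\ell_\theta\,dP_\theta$. These gradients span $\mathbb R^d$ because $F_\theta$ is nonsingular. Hence, for some $n(\theta)$ and $c(\theta)>0$, with probability tending to one,

$$c(\theta)|h_M|\le\max_{A\in\mathcal A_{n(\theta)}}|\mathbb G_M(A)-Z_M(A)|.$$

So $h_M$ and $\zeta_M$ are tight.

Pass to a further subsequence along which $(\theta,h_M,S_M,(\mathbb G_M(A))_A)\Rightarrow(\theta,h,S,\mathbb G)$. Since the law of $\theta$ is fixed, Lusin's theorem lets us adjoin measurable functions of $\theta$ to this convergence. Given $\theta$, the pair $(S,\mathbb G)$ is centered Gaussian, with the covariances of $\dot\ell_\theta$ and the indicators $\mathbf 1_A$. The limits of $Z_M$ and $\zeta_M$ are

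$$Z(A)=\mathbb G(A)-h\cdot\dot P_\theta(A),\qquad \zeta=F_\theta^{1/2}h-F_\theta^{-1/2}S .$$

**Step 3: the sharp constant.** Fix $n$ and $\eta>0$. Let $B\ge0$ be the Bregman divergence of

$$\Psi(P)=\sum_{A\in\mathcal A_n}(P(A)+\eta)\log(P(A)+\eta).$$

By (2), $\mathbb E[\hat P(A)\mid\tilde\theta]=P_{\tilde\theta}(A)$. The linear term of $B$ therefore has mean zero, and

$$\mathbb E\,B(\hat P,P_{\tilde\theta})=\mathbb E\,\Psi(\hat P)-\mathbb E\,\Psi(P_\theta)=\mathbb E\,B(\hat P,P_\theta).$$

Multiply by $2M$ and apply Taylor's formula. On the left, use Fatou's lemma. On the right, the integrand is at most $\eta^{-1}\sum_A\mathbb G_M(A)^2$, which is uniformly integrable. Letting $M\to\infty$ and then $\eta\downarrow0$ gives

$$\mathbb E\sum_{A\in\mathcal A_n}\frac{Z(A)^2}{P_\theta(A)}\le\mathbb E\sum_{A\in\mathcal A_n}\frac{\mathbb G(A)^2}{P_\theta(A)}<\infty,\tag{8}$$

where null cells contribute zero.

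Let $\dot\ell_n$ be the conditional expectation of $\dot\ell_\theta$ given $\mathcal A_n$. Let $F_n$ be its covariance, and put $S^{(n)}=\sum_{A\in\mathcal A_n}\dot\ell_n(A)\mathbb G(A)$. Using pseudo-inverses, the difference of the two sums in (8) is

$$h^\top F_nh-2h\cdot S^{(n)}=\big|F_n^{1/2}h-F_n^{-1/2}S^{(n)}\big|^2-\big|F_n^{-1/2}S^{(n)}\big|^2 .$$

The last square has mean at most $d$, so the preceding square does too. By martingale convergence, $F_n\to F_\theta$ and $S^{(n)}\to S$ in probability. Fatou's lemma gives $\mathbb E|\zeta|^2\le d$. In particular, $h$ is square integrable given $\theta$.

For bounded $w$, (2) gives $\mathbb E[w(\tilde\theta)Z_M(A)]=0$. By (6) and (7), $\mathbb E[Z(A)\mid\theta]=0$. Since the gradients span $\mathbb R^d$, we get $\mathbb E[h\mid\theta]=0$, and $\zeta$ is centered.

**Step 4: the convolution.** This is the standard proof of Hájek's convolution theorem, averaged over the prior. Fix $t$, draw $\theta\sim\pi$, and generate the data at $\theta+t/\sqrt M$. The shift changes the prior by $o(1)$ in total variation, so now $(\theta,h_M-t)\Rightarrow(\theta,h)$. Comparing with Le Cam's third lemma, for almost every $\theta$,

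$$\mathbb E[e^{ia\cdot h+t\cdot S}\mid\theta]=e^{ia\cdot t+t^\top F_\theta t/2}\ \mathbb E[e^{ia\cdot h}\mid\theta].$$

This holds first for rational $a,t$, then for real $a,t$ by continuity, and then for complex $t$ by analyticity. At $t=i(b-F_\theta^{-1}a)$, the right side is $e^{-b^\top F_\theta b/2}$ times a function of $a$ and $\theta$. Thus $F_\theta^{-1/2}S$ is standard normal and independent of $\zeta$. This completes (a).

**Step 5: part (b).** Let $s_n(\theta,y)=F_\theta^{-1/2}\dot\ell_n(y)$. Replace it by zero on a set of parameters of probability at most $1/n$, so that it is bounded. Its covariance $\Sigma_n(\theta)$ satisfies $\Sigma_n\preceq\mathrm{Id}$ and tends to $\mathrm{Id}$ in probability.

By (2), the moments through order $k$ of $M^{-1/2}\sum_js_n(\tilde\theta,y_j)$ equal those obtained with $\theta$ in place of $\tilde\theta$. As $M\to\infty$ and then $n\to\infty$, they tend to the standard Gaussian moments. In the same iterated limit the sum, which equals $\sum_{A\in\mathcal A_n}s_n(\tilde\theta,A)Z_M(A)$, tends in law to $-\zeta$. A diagonal sequence and the symmetry of $\mathcal G_k$ give $\rho\in\mathcal G_k$.

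**Step 6: part (c).** For $k\ge3$, (6) bounds $Z_M(A)$ in $L^4$. We may therefore pass to the limit in

$$\mathbb E[w(\tilde\theta)Z_M(A)Z_M(A')]=\mathbb E[w(\theta)\mathbb G_M(A)\mathbb G_M(A')]$$

for bounded $w$. So $Z$ and $\mathbb G$ have the same covariance given $\theta$. Integrating $\dot\ell_n$ against $Z$ gives $\mathrm{Cov}(S^{(n)}-F_nh\mid\theta)=F_n$. Let $n\to\infty$ in conditional $L^2$ to obtain $\mathrm{Cov}(\zeta\mid\theta)=\mathrm{Id}$. $\square$

## C Proof of Theorem 3

We perturb the true joint law in parameter windows of width $O(M^{-1/2})$. The perturbation is designed in the Gaussian limit and then corrected so that all constraints hold exactly. Let $\varphi$ be the standard Gaussian density.

### C.1 Technical Lemmas

**Lemma 1.** (a) The set $\mathcal G_2$ consists of the centered laws with covariance at most $\mathrm{Id}$, and $\mathcal G_{2r}=\mathcal G_{2r+1}$.

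(b) Every law in $\mathcal G_{k+1}$ is a weak limit of probability densities $\varphi+g$ with the following properties: $g\ge-(1-2\eta)\varphi$ for some $\eta\in(0,1/3)$, and $g=\operatorname{div}G$ for a smooth, compactly supported field $G$ whose moments through order $k$ vanish.

*Proof.* (a) Necessity in the description of $\mathcal G_2$ follows from uniform integrability and Fatou's lemma. For a centered $\rho$ with covariance $\Sigma\preceq\mathrm{Id}$, use the laws $(1-1/n)\rho+n^{-1}\mathcal N(0,n(\mathrm{Id}-\Sigma))$.

By truncation and mollification, the approximating laws in the definition of $\mathcal G_j$ may be taken to have densities $f_n\in C_c^\infty$. Take $j=2r$. The error in the moment tensor of order $2r+1$ can be written as a finite sum $\sum_lv_l^{\otimes(2r+1)}$, since the order is odd. Mix in atoms of mass $s^{-(2r+1)}$ at the points $sv_l$. As $s\to\infty$ this removes the error, and its effect on lower moments and on the weak limit vanishes.

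(b) Take such $f_n$ for $j=k+1$, and smooth cutoffs $\psi_n\uparrow1$. The moments through order $k+1$ of $(1-3\eta)(f_n-\psi_n\varphi)$ tend to zero. Cancel them exactly using fixed $C_c^\infty$ functions dual to the monomials, and call the result $g$. For large $n$ the correction is at most $\eta\varphi$ in absolute value. Letting $n\to\infty$ and then $\eta\to0$ gives the approximation.

It remains to find $G$. Fix a product $\omega$ of one-dimensional smooth bumps of integral one. Integrating one variable at a time writes any $f\in C_c^\infty$ as $(\int f)\omega+\sum_i\partial_if_i$ with $f_i\in C_c^\infty$. Iteration gives

$$g=\sum_{|\alpha|\le k+1}c_\alpha\partial^\alpha\omega+\sum_{|\alpha|=k+2}\partial^\alpha f_\alpha .$$

Testing against monomials in increasing degree shows that every $c_\alpha$ is zero. Thus $g=\operatorname{div}G$, where each component of $G$ is a sum of derivatives of order $k+1$. $\square$

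Give $\Omega=\{1,\dots,K\}^M$ the uniform law. Let $\Pi$ be the orthogonal projection onto the span of functions of at most $k$ coordinates. Hypercontractivity [O'Donnell, 2014, Chapter 10] gives $\|f\|_4\le\kappa\|f\|_2$ on the range of $\Pi$, where $\kappa$ depends only on $K$ and $k$. Its use to obtain exact bounded independence appears in Austrin and Håstad [2011] and O'Donnell and Zhao [2018]. We need a version that also preserves a second marginal.

**Lemma 2.** Let $(T,\lambda)$ be a probability space, $C=12(1+72\kappa^2)$ and $0<\epsilon\le1/C$. Suppose that $D^0:T\times\Omega\to[-\Lambda,\Lambda]$ satisfies

$$\int D^0(t,\sigma)\lambda(dt)=0\ \text{ for all }\sigma,\qquad\|\Pi D^0(t,\cdot)\|_2\le\Lambda\epsilon\ \text{ for all }t .$$

Let $\mathcal B\subset T\times\Omega$ have measure at most $\epsilon^4$. Then there are a set $\mathcal E$, disjoint from $\mathcal B$ and of measure at least $1-3\epsilon^2$, and a function $D$ vanishing off $\mathcal E$, such that

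$$|D-D^0|\le C\Lambda\epsilon\ \text{ on }\mathcal E,\qquad\int D(t,\cdot)\lambda(dt)=0,\qquad\Pi D(t,\cdot)=0\ \text{ for all }t .$$

*Proof.* Let $T'$ and $\Omega'$ consist of the points whose sections of $\mathcal B$ have measure at most $\epsilon^2$. Each has measure at least $1-\epsilon^2$. Put $\mathcal E=(T'\times\Omega')\setminus\mathcal B$. Its sections over points of $T'$ or $\Omega'$ miss measure at most $2\epsilon^2$.

Say that $D$, supported on $\mathcal E$, has *defect at most* $s$ if $|\int D\,d\lambda|\le s$ for every $\sigma$ and $\|\Pi D_t\|_2\le s$ for every $t$. The function $D^0\mathbf 1_{\mathcal E}$ has defect at most $3\Lambda\epsilon$. We show how to halve the defect.

Write $\langle\cdot\rangle$ for the average over $T'$. Set $r=\langle D\rangle$ and $v_t=\Pi(D_t-r)$ for $t\in T'$. Then $|r|\le2s$, $\|v_t\|_2\le3s$ and $\langle v\rangle=0$. Put $b=72\kappa^2$ and $c_t=v_t\mathbf 1\{|v_t|\le bs\}$, so that

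$$\|v_t-c_t\|_2\le\frac{\|v_t\|_4^2}{bs}\le\frac s8 .$$

The correction $N_t=r+c_t-\langle c\rangle$ is bounded by $2(1+b)s$. Moreover, $\langle D-N\rangle=0$, and

$$\Pi(D_t-N_t)=\Pi(v_t-c_t)-\langle\Pi(v-c)\rangle$$

has norm at most $s/4$. Replacing $N$ by $N\mathbf 1_{\mathcal E}$ adds at most $2\sqrt2\,\epsilon(1+b)s\le s/4$ to either error at points of $T'$ and $\Omega'$. At other points the function is identically zero. Thus $D-N\mathbf 1_{\mathcal E}$ has defect at most $s/2$.

Iterate with $s=3\Lambda\epsilon\,2^{-n}$, $n\ge0$. The corrections sum uniformly to at most $C\Lambda\epsilon$, and the limit has defect zero. The construction is explicit, so it is measurable in any additional parameters. $\square$

**Lemma 3.** Let $\Gamma=\sum_{j\le M}\gamma_j(\sigma_j)$, where the $\gamma_j$ are centered, take values in $\mathbb R^d$ and may depend on $M$. Suppose $\max_j\|\gamma_j\|_\infty\to0$ and $\mathrm{Cov}(\Gamma)\to\Sigma$. Let $\mathcal F$ be a family of functions with uniformly bounded derivatives of orders $0$ through $k+1$, such that $\mathbb E\,\partial^\alpha f(\mathcal N(0,\Sigma))=0$ for $|\alpha|\le k$. Then $\sup_{f\in\mathcal F}\|\Pi f(\Gamma)\|_2\to0$.

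*Proof.* Use primes for an independent copy. For $|S|\le k$, the component of $f(\Gamma)$ indexed by $S$ in the orthogonal Hoeffding decomposition is an averaged mixed difference:

$$f_S=\mathbb E'\int_{[0,1]^S}\nabla^{|S|}f\Big(\Gamma'+\sum_{j\in S}v_j(\gamma_j-\gamma_j')\Big)\big[\gamma_j-\gamma_j':j\in S\big]\,dv .$$

Average first over the primed coordinates outside $S$. The resulting tensor differs from $\mathbb E\,\nabla^{|S|}f(\Gamma)$ by $O(\max_j\|\gamma_j\|_\infty)$. By the central limit theorem in the bounded Lipschitz metric, its norm is at most some $\epsilon_M\to0$, uniformly in $f$ and $S$. Therefore

$$\sum_{|S|\le k}\|f_S\|_2^2\le\epsilon_M^2\sum_S\prod_{j\in S}2\,\mathbb E|\gamma_j|^2\le\epsilon_M^2\,e^{2\operatorname{tr}\mathrm{Cov}(\Gamma)}\to0 .\qquad\square$$

### C.2 Construction of the Equilibria

Fix a density $\rho=\varphi+g$ as in Lemma 1(b), and $\tau\in(0,1)$. We construct exact $k$-equilibria such that, for every Lipschitz $f$ with $|f|\le1$,

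$$\limsup_{M\to\infty}\ \mathbb E\Big|\,\mathbb E[f(\zeta_M)\mid Y]-\int f\rho\,\Big|=O(\tau),\tag{9}$$

with an absolute implied constant. The theorem then follows by a diagonal argument over $\tau$, the approximations in Lemma 1(b), and a countable convergence-determining family of such $f$.

**Step 1: windows.** For $R\ge1$, let $\Theta_R$ be the set of $\theta_0$ at which the almost-everywhere conditions in (R) hold, $\pi(\theta_0)>0$, both $\pi$ and $F$ are approximately continuous, and $R^{-1}\mathrm{Id}\preceq F_{\theta_0}\preceq R\,\mathrm{Id}$. Then $\pi(\Theta_R)\to1$ as $R\to\infty$.

Let $\mathsf J$ be the true joint law of $(\theta,Y)$. By Fubini's theorem,

$$\mathsf J(d\theta,dY)=\int_{\mathbb R^d}\pi(\theta)\,\mathrm{Unif}_{\theta_0}(d\theta)\,P_\theta^M(dY)\ d\theta_0,$$

where $\mathrm{Unif}_{\theta_0}$ is uniform on $\theta_0+M^{-1/2}[-R,R]^d$ and $\pi=0$ outside $\Theta$.

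For $\theta_0\in\Theta_R$, put $A=F_{\theta_0}^{1/2}$ and write $\theta=\theta_0+A^{-1}t/\sqrt M$. Then $t$ has the uniform law $\lambda$ on $T=A[-R,R]^d$. Let $\Delta=A^{-1}S_M$, with the score taken at $\theta_0$. The component of $\mathsf J$ indexed by $\theta_0$ dominates $\pi(\theta_0)L\cdot(\lambda\otimes P_{\theta_0}^M)$, where

$$L(t,Y)=\frac{\pi(\theta)}{\pi(\theta_0)}\frac{dP_\theta^M}{dP_{\theta_0}^M}(Y)$$

uses the absolutely continuous part. Write $\ell(t,x)=\varphi(t-x)/\varphi(x)$. Local asymptotic normality, approximate continuity and (R) give, in $\lambda\otimes P_{\theta_0}^M$-measure,

$$L/\ell(t,\Delta)\to1,\qquad\zeta_M-(t-\Delta)\to0,\tag{10}$$

where $\zeta_M$ is evaluated at $(\theta,Y)$.

**Step 2: the Gaussian perturbation.** Choose $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ whose average $\bar\chi$ over the cube satisfies $(1-\bar\chi)\|g\|_1\le\tau$. Put $\chi_0(t)=\chi(A^{-1}t/R)$ and

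$$\delta(t,x)=\operatorname{div}_t\big[\chi_0(t)G(t-x)\big]=\chi_0(t)g(t-x)+\nabla\chi_0(t)\cdot G(t-x).$$

For each $x$, we have $\int\delta(t,x)\lambda(dt)=0$. For each $t$, the function $\delta(t,\cdot)$ integrates every polynomial of degree at most $k$ to zero.

Since $\|A^{-1}\|/R\le R^{-1/2}$, we can fix $R$ so large that $\pi(\Theta_R)\ge1-\tau$ and, throughout $\Theta_R$,

$$\delta(t,x)\ge-(1-\eta)\varphi(t-x),\qquad\iint|\delta(t,x)-g(t-x)|\,\lambda(dt)\,dx\le2\tau,\tag{11}$$

$$\int\rho(z)\frac{|T\,\triangle\,(T-z)|}{|T|}\,dz\le\tau.\tag{12}$$

The sets $T$ and the supports of the functions $\delta$ now lie in fixed balls. All remaining constants are uniform in $\theta_0\in\Theta_R$. Let $\Lambda=1+\sup|\delta(t,x)/\varphi(x)|$.

**Step 3: exact constraints.** Draw an array $W=(w_{j,a})_{j\ge1,\,a\le K}$ independently from $P_{\theta_0}$. Draw $\sigma\in\Omega$ uniformly, and set $y_j=w_{j,\sigma_j}$. Then $Y\sim P_{\theta_0}^M$.

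Let $\mu=\mathbb E[\Delta\mid W]$, so that $\mathbb E|\mu|^2=d/K$. The score is square integrable, so the strong law shows that, for almost every $W$, the sum $\Gamma=\Delta-\mu$ satisfies the hypotheses of Lemma 3 with $\Sigma=(1-1/K)\mathrm{Id}$. Let $\varphi_W$ be the density of $\mathcal N(\mu,\Sigma)$, and define

$$D^0(t,\sigma)=\delta(t,\Delta)/\varphi_W(\Delta).$$

On the event $E_K=\{|\mu|\le K^{-1/4}\}$, the ratio $\varphi_W/\varphi$ tends to one uniformly on fixed balls as $K\to\infty$. Fix $K$ so large that $\Lambda\,\mathbb P(E_K^c)\le\tau$ and, on $E_K$,

$$|D^0-\delta(t,\Delta)/\varphi(\Delta)|\le\tau,\qquad D^0\ge-(1-\eta/2)\,\ell(t,\Delta).$$

Integration by parts and the vanishing moments of $\delta$ give $\int\partial_x^\alpha(\delta/\varphi_W)\,\varphi_W\,dx=0$ for $|\alpha|\le k$. Lemma 3, applied uniformly over $t\in T$ and $|\mu|\le1$, yields $\mathbf 1_{E_K}\sup_t\|\Pi D^0(t,\cdot)\|_2\to0$ almost surely.

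For $B>1$, define

$$\mathcal B=\{(t,\sigma):|\Delta|>B\ \text{ or }\ L<(1-\eta/4)\ell(t,\Delta)\}.$$

On $E_K$ and off $\mathcal B$, we have $L+D^0\ge(\eta/4)\ell\ge c_1e^{-c_2B}$, with positive constants independent of $B$. Put $\epsilon=e^{-B^2/16}$, and fix $B$ so large that

$$C\Lambda\epsilon\le\min(\tau,c_1e^{-c_2B}),\qquad3\Lambda\epsilon^2\le\tau,\qquad\mathbb P\big(|\mathcal N(0,\mathrm{Id})|>B-1\big)\le\epsilon^4/3 .$$

By (10) and the conditional central limit theorem, the probability that $E_K$ occurs but the hypotheses of Lemma 2 fail tends to zero. When $E_K$ occurs and they hold, take $D$ from that lemma. Otherwise take $D=0$. In either case $D\ge-L$ and $|D|\le\Lambda+1$.

Let $\bar D(t,Y)=\mathbb E[D(t,\sigma)\mid Y]$. Given $W$, a function of $k$ observations depends on only $k$ coordinates of $\sigma$. Therefore

$$\bar D\ge-L,\qquad\int\bar D\,d\lambda=0,\qquad\mathbb E\big[\bar D(t,Y)\mid(y_j)_{j\in S}\big]=0\quad(|S|\le k),\tag{13}$$

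$$\limsup_M\big\|\bar D-\delta(t,\Delta)/\varphi(\Delta)\big\|_{L^1(\lambda\otimes P_{\theta_0}^M)}\le4\tau.\tag{14}$$

The four contributions to (14) come from $E_K^c$, from $\mathcal E^c$, from $D-D^0$, and from replacing $\varphi_W$ by $\varphi$.

Map $t$ back to $\theta$ and set

$$\tilde{\mathsf J}=\mathsf J+\int_{\Theta_R}\pi(\theta_0)\,\bar D\cdot(\lambda\otimes P_{\theta_0}^M)\,d\theta_0 .$$

By (13), this measure is nonnegative and has the same law of $Y$ as $\mathsf J$. It also has the same joint law of the parameter and any $k$ observations. Its conditional law given $Y$ is therefore an exact $k$-equilibrium.

**Step 4: the limit.** Choose a continuous, compactly supported $\psi$ with $0\le\psi\le1$ such that $\iint\psi(x)\rho(t-x)\lambda(dt)dx\ge1-\tau$ throughout $\Theta_R$. Define

$$\mathsf J^*=\int_{\Theta_R}\pi(\theta_0)\,\psi(\Delta)\frac{\rho(t-\Delta)}{\varphi(\Delta)}\cdot(\lambda\otimes P_{\theta_0}^M)\,d\theta_0 .$$

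Its mass converges to a number in $[1-2\tau,1]$. Since $L+\bar D\ge0$, the mass of $(\mathsf J^*-\tilde{\mathsf J})_+$ is at most the corresponding integral of

$$\psi\,(\ell-L)_++|\bar D-\delta/\varphi|+\psi\,|g-\delta|/\varphi .$$

These integrands are uniformly bounded. By (10), (14) and (11), the upper limit of the integral is at most $6\tau$. As $\tilde{\mathsf J}$ has mass one, $\limsup_M\|\tilde{\mathsf J}-\mathsf J^*\|_{\mathrm{TV}}=O(\tau)$.

Put $f_0=f-\int f\rho$. The expectation in (9) equals $\sup_{|w|\le1}\int w(Y)f_0(\zeta_M)\,d\tilde{\mathsf J}$. Replace $\tilde{\mathsf J}$ by $\mathsf J^*$, and use (10) and the central limit theorem for $\Delta$. The upper limit is at most

$$O(\tau)+\sup_{\theta_0\in\Theta_R}\int\Big|\int f_0(t-x)\rho(t-x)\lambda(dt)\Big|\,dx .$$

Because $\int f_0\rho=0$, the inner integral equals

$$|T|^{-1}\int f_0(z)\rho(z)\big(\mathbf 1_T(x+z)-\mathbf 1_T(x)\big)\,dz .$$

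By (12), the supremum is at most $2\tau$. This proves (9), and with it the theorem. $\square$
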